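\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[a4paper]{geometry}

\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\gamb}{gamb}
\DeclareMathOperator{\norm}{norm}
\DeclareMathOperator{\ev}{ev}
\newcommand{\lpr}{\underline{P}}
\newcommand{\upr}{\overline{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Find}{\textup{\textsc{Find}}}
\newcommand{\Test}{\textup{\textsc{Test}}}
\newcommand{\List}{\textup{\textsc{List}}}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{property}{Property}

\begin{document}

\title[A Computational Characterization of E-admissibility]{A Computational Characterization of E-admissibility for Decision Trees with Coherent Lower Previsions}
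\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{decision tree; lower prevision; choice function; path independence; E-admissibility; maximality; maximin; computational complexity}

\begin{abstract}
We determine which decision criteria for coherent lower previsions allow decision trees to be solved efficiently. We consider every criterion that selects only maximal gambles, is path independent, is unaffected by refinement of the possibility space, and keeps ties. Assuming $\mathrm{P}\neq\mathrm{NP}$, we show that optimality of a strategy can be tested in polynomial time if and only if the criterion is E-admissibility. We also show that an optimal strategy can be found in polynomial time if and only if the criterion retains all E-admissible gambles. For none of these criteria can all optimal strategies be listed in time polynomial in the combined size of input and output. The results concern all algorithms, whether or not they use backward induction.
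\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

A subject who has precise probabilities and maximizes expected utility can solve a decision tree in a single pass from the leaves to the root \cite{raiffa}. With less information, she may only be able to specify a coherent lower prevision, or equivalently a set of probabilities \cite{walley}. She must then also pick a decision criterion. Maximality, E-admissibility, $\Gamma$-maximin and the Hurwicz criterion are among the many candidates \cite{troffaes,jeantet}.

Huntley and Troffaes \cite{ht} asked which criteria lead to efficient solutions of sequential problems. They examined four criteria and one algorithm, normal form backward induction, and proved that the algorithm is correct for maximality and E-admissibility, and incorrect for interval dominance and $\Gamma$-maximin. They also observed that it may have to store very many strategies. The question of efficiency was therefore left open in both directions: backward induction may be correct and slow, and where it fails, another algorithm may succeed.

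In this paper we answer the question for all algorithms and for a whole class of criteria. We require that a criterion never selects a dominated gamble, that it is path independent, and that it ignores irrelevant detail in the description of the states. We prove that, if $\mathrm{P}\neq\mathrm{NP}$, then up to the treatment of ties, \emph{E-admissibility is the only such criterion whose optimal strategies can be recognized in polynomial time}. A single departure from E-admissibility, in a single finite problem, causes NP-hardness. If the departure consists in discarding a gamble, then even finding one approximately optimal strategy is NP-hard. So E-admissibility is also the most decisive criterion on which the subject can efficiently act.

Earlier hardness results treat one criterion at a time. Jeantet and Spanjaard \cite{jeantet} proved NP-hardness for the Hurwicz criterion. Fargier, Jeantet and Spanjaard \cite{fargier} studied $\Gamma$-maximin, in a representation where even evaluating a strategy is intractable. In our representation, evaluation is a linear program. Possibilistic criteria are treated in \cite{possibilistic}. Kikuti et al.\ \cite{kikuti} give algorithms, based on linear and multilinear programming, for several criteria.

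E-admissibility is due to Levi \cite{levi}, and has been axiomatized by Seidenfeld, Schervish and Kadane \cite{ssk} and by De Bock \cite{debock}. Those authors derive the set of probabilities from axioms about linear or convex combinations of options. We take the set of probabilities as given, and use no axiom of that kind. We do not even assume that choices survive a change in the scale or origin of utility. The use of tractability as an axiom follows Camara \cite{camara}, who combines it with expected utility to derive choice bracketing.

Section~\ref{sec:trees} fixes notation and gives an example. Section~\ref{sec:main} states the properties and the main theorems. Sections~\ref{sec:discard} and~\ref{sec:retain} treat the two ways of departing from E-admissibility. Section~\ref{sec:application} applies the results to familiar criteria, and shows that no hypothesis of the characterization is redundant. Section~\ref{sec:conclusion} concludes. Two constructions that do not involve the criterion are in the Appendix.

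\section{Decision Trees and Credal Sets}
\label{sec:trees}

\subsection{Models and Gambles}

A \emph{model} consists of a finite possibility space $\Omega$ and a \emph{credal set} $\M$ on it. As in \cite{ht}, $\M$ is a non-empty closed convex set of strictly positive probability mass functions. Since we are concerned with computation, we take $\M$ to be a polytope with rational vertices, and a \emph{gamble} to be a function $X\colon\Omega\to\mathbb{Q}$, with values in utiles. Numbers are identified with constant gambles. The lower and upper previsions of $X$ are
\[
\lpr(X)=\min_{p\in\M}E_p(X),\qquad \upr(X)=\max_{p\in\M}E_p(X).
\]
We say that $Y$ \emph{dominates} $X$ if $\lpr(Y-X)>0$, that is, if $E_p(Y)>E_p(X)$ for all $p\in\M$.

\subsection{Trees and Strategies}

A \emph{decision tree} is a finite rooted tree of decision nodes, chance nodes, and leaves with rational rewards. The arcs leaving a chance node carry events that partition $\Omega$. We write $\ev(N)$ for the intersection of the events on the path to the node $N$, and require $\ev(N)\neq\emptyset$. When we say that a chance node \emph{reveals} a quantity, it has one arc for each value that is still possible, and states already excluded are assigned to an arbitrary arc.

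A \emph{strategy}, or normal form decision, selects one arc at each decision node that it can reach. It determines a reward in every state, and hence a gamble. The set of these gambles is $\gamb(T)$. We write $T_1\sqcup T_2$ for two trees joined at a decision node. In such expressions, a gamble $X$ stands for the tree that reveals $\omega$ and pays $X(\omega)$, and $\alpha+\lambda T$ is the tree $T$ with each reward $x$ replaced by $\alpha+\lambda x$.

\subsection{Criteria and Optimality}

\begin{definition}
A \emph{criterion} assigns to every model, and every non-empty finite set $\X$ of gambles in that model, a non-empty subset $\opt_{\M}(\X)\subseteq\X$. The \emph{normal form solution} $\norm_{\opt}(T)$ is the set of strategies whose gambles belong to $\opt_{\M}(\gamb(T))$. These strategies are called \emph{optimal}.
\end{definition}

We omit the subscript $\M$ when the model is clear. The criterion \emph{retains} the members of $\opt(\X)$ and \emph{discards} the other members of $\X$. Only choice at the root matters here, so we need no assumption about conditioning.

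A gamble $X\in\X$ is \emph{maximal} if no member of $\X$ dominates it. It is \emph{E-admissible} if, for some $p\in\M$, we have $E_p(X)\geq E_p(Y)$ for all $Y\in\X\setminus\{X\}$. It is \emph{strictly E-admissible} if, for some $p$, all these inequalities are strict.

\subsection{An Example}
\label{sec:example}

Let $d_m$ be the uniform mass function on $\{1,\dots,m\}$. Adding an independent fair die to a model gives the credal set $\M\otimes d_m=\{p\otimes d_m\colon p\in\M\}$.

For gambles $A,A'$ on $\Omega$ and $v\in\mathbb{Q}^m$, define the tree $S(A,A',v)$ as follows. The face $j$ of the die is revealed, the subject picks a sign $\sigma_j\in\{-1,1\}$, the state $\omega$ is revealed, and she receives $A(\omega)+m\sigma_jv_jA'(\omega)$. A strategy is a vector $\sigma$ of signs, and its expectation under $p\otimes d_m$ is
\begin{equation}\label{eq:signs}
E_p(A)+\Bigg(\sum_{j=1}^m\sigma_jv_j\Bigg)E_p(A').
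\end{equation}

For instance, consider a coin whose probability of heads lies in $[1/4,3/4]$. Let $D$ pay $2$ on heads and $-2$ on tails, so that $E_p(D)$ ranges over $[-1,1]$. For a vector $n$ of positive integers, consider
\[
T=(-\tfrac12)\sqcup S(0,D,n).
\]
The strategy $\sigma$ has lower prevision $-|\sum_j\sigma_jn_j|$. So the sure loss of $1/2$ fails to be maximal exactly when $\sum_j\sigma_jn_j=0$ for some $\sigma$. Deciding this is the NP-complete problem \textsc{Partition} \cite{garey}. On the other hand, the sure loss is never E-admissible, because for each $p$ one of $\sigma$ and $-\sigma$ has non-negative expectation.

Reductions of this type are familiar in robust optimization \cite{kouvelis}. They rely on a formula for the criterion. Our task is to do without one.

\section{Tractable Normal Form Solutions}
\label{sec:main}

\subsection{Three Ways to Solve a Tree}

Fix a criterion. An instance consists of a list of the states, rational linear inequalities defining $\M$, and a tree $T$, with numbers written in binary. Giving the inequalities amounts to assessing the lower previsions of finitely many gambles. We consider three tasks.
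\begin{itemize}
\item \Find: produce one member of $\norm_{\opt}(T)$.
\item \Test: given also a strategy, decide whether it belongs to $\norm_{\opt}(T)$.
\item \List: produce all members of $\norm_{\opt}(T)$.
\end{itemize}
The solution can be exponentially large. So for \List\ we only ask for \emph{output-polynomial} time, meaning time polynomial in the combined size of input and output. Alternatively, one could look for a concise description of the solution, and such a description should at least allow us to answer \Test.

We call a task \emph{NP-hard} if an NP-complete problem can be decided in polynomial time with a subroutine for that task.

The following positive result is the usual linear programming form of dynamic programming.

\begin{proposition}\label{prop:lp}
For E-admissibility, \Find\ and \Test\ can be solved in polynomial time.
\end{proposition}

\begin{proof}
For \Find, compute any $p\in\M$ and maximize expected utility by classical backward induction.

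For \Test, let $X$ be the gamble of the given strategy. Take variables $p\in\M$ and $v_N$, one for each node. Require $v_N=x\,p(\ev(N))$ at a leaf with reward $x$. At a chance node, require $v_N$ to equal the sum of the values of the children. At a decision node, require $v_N$ to be at least the value of each child. By induction on the tree, the least feasible value at the root, for fixed $p$, is $\max_{Y\in\gamb(T)}E_p(Y)$. So $X$ is E-admissible exactly when these linear constraints, together with $v_{\mathrm{root}}\leq E_p(X)$, are feasible.
\end{proof}

\subsection{Regular Criteria}

\begin{property}[Dominance]\label{prop:dom}
Every member of $\opt(\X)$ is maximal in $\X$.
\end{property}

This expresses the usual meaning of a lower prevision: if $\lpr(Y-X)>0$, then the subject would pay to exchange $X$ for $Y$.

\begin{property}[Path independence]\label{prop:pi}
Whenever $\emptyset\neq\Y\subseteq\X$,
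\begin{enumerate}[label=(\alph*)]
\item $\opt(\X)\cap\Y\subseteq\opt(\Y)$, and
\item if $\opt(\X)\subseteq\Y$, then $\opt(\Y)=\opt(\X)$.
\end{enumerate}
\end{property}

Together, (a) and (b) are equivalent to Plott's path independence \cite{plott}. Both are necessary for backward induction \cite{ht,subtree}. The backward mixture property of \cite{ht}, which most criteria fail, is not required here.

\begin{property}[Refinement invariance]\label{prop:inv}
Let $(\Omega,\M)$ and $(\Omega',\M')$ be models, and let $\pi\colon\Omega'\to\Omega$ be such that $\M$ is the set of distributions of $\pi$ under the members of $\M'$. Then, for every $\X$,
\[
\opt_{\M'}(\{X\circ\pi\colon X\in\X\})=\{X\circ\pi\colon X\in\opt_{\M}(\X)\}.
\]
\end{property}

In words, choices do not change when the model is extended with a variable on which no reward depends. The idea goes back to Milnor's column duplication axiom \cite{milnor} and Walley's representation invariance \cite{walley96}.

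\begin{definition}
A criterion is \emph{regular} if it satisfies Properties~\ref{prop:dom}, \ref{prop:pi} and~\ref{prop:inv}. It is \emph{closed} if $X\in\opt(\Y\cup\{X\})$ whenever $X+\epsilon\in\opt(\Y\cup\{X+\epsilon\})$ for arbitrarily small rational $\epsilon>0$.
\end{definition}

Closedness says that ties are kept. Maximality and E-admissibility are regular and closed. So is the maximization of $f(\lpr(X),\upr(X))$, for any continuous $f$ that strictly increases when both arguments do. This covers $\Gamma$-maximin, $\Gamma$-maximax and all Hurwicz criteria. Any union of regular criteria is regular.

\begin{theorem}[Hardness theorem]\label{thm:hard}
Let $\opt$ be a regular criterion.
\begin{enumerate}[label=(\roman*)]
\item\label{hard:discard} If, for some model and some set of gambles, $\opt$ discards a strictly E-admissible gamble, then \Find\ and \Test\ are NP-hard.
\item\label{hard:retain} If, for some model and some set of gambles, $\opt$ retains a gamble that is not E-admissible, then \Test\ is NP-hard.
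\item\label{hard:list} \List\ cannot be solved in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:discard} and~\ref{sec:retain}. Each reduction uses finitely many rational constants, which depend only on the criterion. We first draw the main consequence.

\begin{theorem}[Characterization theorem]\label{thm:char}
Suppose $\mathrm{P}\neq\mathrm{NP}$, and let $\opt$ be regular and closed.
\begin{enumerate}[label=(\Alph*)]
\item\label{char:find} \Find\ can be solved in polynomial time if and only if $\opt$ always retains all E-admissible gambles.
\item\label{char:test} \Test\ can be solved in polynomial time if and only if $\opt$ is E-admissibility.
\end{enumerate}
\end{theorem}

\begin{proof}
Both conditions are sufficient by Proposition~\ref{prop:lp}. Conversely, suppose that either task can be solved in polynomial time. By Theorem~\ref{thm:hard}\ref{hard:discard}, all strictly E-admissible gambles are retained. If $X$ is E-admissible in $\X$, then $X+\epsilon$ is strictly E-admissible in $\X\cup\{X+\epsilon\}$ for every $\epsilon>0$. So $X\in\opt(\X)$ by closedness. In case~\ref{char:test}, Theorem~\ref{thm:hard}\ref{hard:retain} shows that no other gamble is retained.
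\end{proof}

\subsection{Elimination and Joint Models}

Until the end of Section~\ref{sec:retain}, $\opt$ is regular. We say that a finite set $\Y$ \emph{eliminates} $X$, and write $X\prec\Y$, if $X\notin\opt(\Y\cup\{X\})$.

\begin{lemma}\label{lem:elim}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If a member of $\Y$ dominates $X$, then $X\prec\Y$.
\item If $X\prec\Y$, and every $Y\in\Y$ satisfies $Y\in\Z$ or $Y\prec\Z$, then $X\prec\Z$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim is Property~\ref{prop:dom}. For the second, let $\X=\Y\cup\Z\cup\{X\}$. By Property~\ref{prop:pi}(a), neither $X$ nor any member of $\Y\setminus\Z$ belongs to $\opt(\X)$. So $\opt(\X)\subseteq\Z$, and Property~\ref{prop:pi}(b) gives $\opt(\Z\cup\{X\})=\opt(\X)$. This set does not contain $X$.
\end{proof}

A \emph{joint model} for $(\Omega_1,\M_1)$ and $(\Omega_2,\M_2)$ is a model on $\Omega_1\times\Omega_2$ whose sets of marginals are $\M_1$ and $\M_2$. We regard gambles on either factor as gambles on the product. By Property~\ref{prop:inv}, a statement $X\prec\Y$ about one factor holds in that factor if and only if it holds in the joint model.

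Besides $\M\otimes d_m$, we use two joint models. Let $\tau_i>0$ be the least lower probability of a state under $\M_i$. The \emph{free joint} $\M_1*\M_2$ consists of all mass functions that are everywhere at least $\tau_1\tau_2$ and have marginals in $\M_1$ and $\M_2$. It contains every product $p\otimes q$ with $p\in\M_1$ and $q\in\M_2$, and its inequalities can be computed in polynomial time.

For rational $p_0\in\M_1$ and $q_0\in\M_2$, the \emph{cross through $(p_0,q_0)$} is the convex hull of the two arms
\[
\{p_0\otimes q\colon q\in\M_2\}\qquad\text{and}\qquad\{p\otimes q_0\colon p\in\M_1\}.
\]
To verify dominance in a cross, it suffices to verify it on each arm.

\section{Criteria That Discard Too Much}
\label{sec:discard}

\subsection{From One Choice to a General Rule}

We first show that discarding a strictly E-admissible gamble once commits the criterion to a rule that applies in every model.

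\begin{lemma}\label{lem:rule}
Suppose $\opt$ discards a strictly E-admissible gamble. Then there are rationals $a<b$ and $B>\max\{|a|,|b|\}$ such that, in every model, $V\prec\{W\}$ whenever
\begin{equation}\label{eq:rule}
\upr(V)\leq b,\qquad \lpr(W)\geq a,\qquad E_{q_0}(V)\leq-B,\qquad E_{q_0}(W)\geq B
\end{equation}
for some $q_0$ in the credal set.
\end{lemma}

\begin{proof}
By assumption, there is a model $\M_1$ in which $X\prec\Y$, although $E_{p_0}(X)>E_{p_0}(Y)$ for some $p_0\in\M_1$ and all $Y\in\Y$. We may take $p_0$ rational. Choose $a$ and $b$ with
\[
\max_{Y\in\Y}E_{p_0}(Y)<a<b<E_{p_0}(X).
\]
Let $B$ exceed $|a|$, $|b|$, and the absolute value of every reward of $X$ and of the members of $\Y$.

Suppose \eqref{eq:rule} holds in a model $\M_2$. The suitable $q_0$ form a rational polytope, so we may take $q_0$ rational. Consider the cross through $(p_0,q_0)$, and let $Y\in\Y$. On the first arm,
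\[
E(V)\leq b<E(X)\qquad\text{and}\qquad E(Y)<a\leq E(W).
\]
On the second arm,
\[
E(V)\leq-B<E(X)\qquad\text{and}\qquad E(Y)<B\leq E(W).
\]
So in the cross, $X$ dominates $V$, the set $\Y$ eliminates $X$, and $W$ dominates each member of $\Y$. By Lemma~\ref{lem:elim}, $V\prec\{W\}$ in the cross, and therefore also in $\M_2$.
\end{proof}

The ratio $B/(b-a)$ is fixed but may be enormous. To make use of the rule, we therefore need hard problems with an arbitrarily large constant gap, both in the best case and in the worst case. The next lemma, proved in the Appendix, provides them.

\begin{lemma}\label{lem:games}
Fix a rational $\theta\in(0,1/2)$. From a 3-CNF formula $\varphi$ one can compute, in polynomial time, a tree $T^+$ with model $\M^+$ and a tree $T^-$ with model $\M^-$, both with rewards in $\{0,1\}$, such that the following hold.
\begin{enumerate}[label=(\roman*)]
\item If $\varphi$ is satisfiable, then $\upr(F^*)\geq1/2$ for some $F^*\in\gamb(T^+)$, and $\upr(G^*)\leq\theta$ for some $G^*\in\gamb(T^-)$.
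\item If $\varphi$ is unsatisfiable, then $\upr(F)\leq\theta$ for all $F\in\gamb(T^+)$, and $\upr(G)\geq1/2$ for all $G\in\gamb(T^-)$.
\end{enumerate}
\end{lemma}

In the next two propositions we take $a$, $b$ and $B$ from Lemma~\ref{lem:rule}, and put
\[
c=\frac{a+b}{2},\qquad\delta=\frac{b-a}{4},\qquad K=4B,\qquad\theta=\frac{\delta}{2K}.
\]
Thus $a=c-2\delta$, $b=c+2\delta$, and $K\theta=\delta/2$.

\subsection{Finding a Strategy}

Call a strategy with gamble $X$ \emph{$\delta$-optimal} if $X+\delta\not\prec\gamb(T)$, so that a bonus of $\delta$ would make it optimal. By Lemma~\ref{lem:elim}, every optimal strategy is $\delta$-optimal.

\begin{proposition}\label{prop:find}
If $\opt$ discards a strictly E-admissible gamble, then finding a $\delta$-optimal strategy is NP-hard, even for trees with rewards in the fixed set $\{c-2K,c,c+2K\}$.
\end{proposition}

\begin{proof}
Given $\varphi$, use the model $(\M^+*\M^-)\otimes d_2$. Let $T$ first reveal the fair coin, and continue with $c+2KT^+$ on one outcome and $c-2KT^-$ on the other. A strategy consists of a strategy in each of $T^+$ and $T^-$, with gambles $F$ and $G$, say. Its expectation is
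\[
c+KE_p(F)-KE_q(G),
\]
where $(p,q)$ ranges over all of $\M^+\times\M^-$. Call the strategy \emph{poor} if $\upr(F)\leq\theta$ and $\upr(G)\geq1/2$. This can be checked by linear programming. If $\varphi$ is unsatisfiable, then every strategy is poor.

Suppose $\varphi$ is satisfiable. Let $W$ be the gamble of the strategy given by $F^*$ and $G^*$. Let $V$ be the gamble of any poor strategy, given by $F$ and $G$. Then
\[
\upr(V+\delta)\leq c+\tfrac32\delta\leq b,\qquad\lpr(W)\geq c-\tfrac12\delta\geq a.
\]
Choose $p$ and $q$ with $E_p(F^*)\geq1/2$ and $E_q(G)\geq1/2$. Under $p\otimes q\otimes d_2$,
\[
E(V+\delta)\leq b-2B\leq-B,\qquad E(W)\geq a+2B\geq B.
\]
By Lemma~\ref{lem:rule}, $V+\delta\prec\{W\}$. So no poor strategy is $\delta$-optimal.

Hence, given any $\delta$-optimal strategy, $\varphi$ is satisfiable if and only if that strategy is not poor.
\end{proof}

\subsection{Testing and Listing Strategies}

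\begin{proposition}\label{prop:test}
Suppose $\opt$ discards a strictly E-admissible gamble. From $\varphi$ one can compute, in polynomial time, a model, a tree $T$ and a strategy $U$, such that $U$ is optimal if and only if $\varphi$ is unsatisfiable. Moreover, if $\varphi$ is unsatisfiable, then $T$ has at most two optimal strategies.
\end{proposition}

\begin{proof}
Fix a model $\M_0$ and a gamble $X_0$ with $\lpr(X_0)=-B$ and $\upr(X_0)=b$. The construction depends on how the criterion compares $X_0$ with the sure reward $c$.

\emph{Case 1: $X_0\not\prec\{c\}$.} In the model $\M_0*\M^+$, let
\[
T=X_0\sqcup c\sqcup(a+KT^+),
\]
and let $U$ take $X_0$. If $\varphi$ is satisfiable, then \eqref{eq:rule} holds for $V=X_0$ and $W=a+KF^*$: take for $q_0$ the product of a minimizer for $X_0$ and a maximizer for $F^*$. So $U$ is not optimal.

If $\varphi$ is unsatisfiable, then each gamble $a+KF$ has upper prevision at most $a+\delta/2$, and so is dominated by $c$. Only the first two options can then be optimal. By Property~\ref{prop:pi}(b), $\opt(\gamb(T))=\opt(\{X_0,c\})$, which contains $X_0$.

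\emph{Case 2: $X_0\prec\{c\}$.} In the model $\M^-$, let
\[
T=c\sqcup(c+\delta-KT^-),
\]
and let $U$ take $c$. If $\varphi$ is satisfiable, then $c+\delta-KG^*$ dominates $c$, so $U$ is not optimal.

Suppose $\varphi$ is unsatisfiable, and let $V=c+\delta-KG$ with $G\in\gamb(T^-)$. Then $\upr(V)<b$, and $E_{q_0}(V)<-B$ at some vertex $q_0$ of $\M^-$. Let $p_0$ be a vertex of $\M_0$ with $E_{p_0}(X_0)=b$. In the cross through $(p_0,q_0)$, the gamble $X_0$ dominates $V$. By Lemma~\ref{lem:elim}, $V\prec\{c\}$ there, and hence in $\M^-$. So $U$ is the only optimal strategy.
\end{proof}

Propositions~\ref{prop:find} and~\ref{prop:test} prove Theorem~\ref{thm:hard}\ref{hard:discard}. Part~\ref{hard:list} follows by a standard timing argument \cite{lawler}.

\begin{proof}[Proof of Theorem~\ref{thm:hard}\ref{hard:list}]
Suppose \List\ has an output-polynomial algorithm. Stop it when it exceeds its time bound for an output of two strategies. In polynomial time, we then either obtain the solution or learn that it has more than two members. If $\opt$ discards a strictly E-admissible gamble, this decides satisfiability, by Proposition~\ref{prop:test}.

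Otherwise, take $\theta=1/4$ in Lemma~\ref{lem:games}, and let $T=\frac13\sqcup T^+$. If $\varphi$ is unsatisfiable, then $\frac13$ dominates all gambles of $T^+$, so taking it is the only optimal strategy. If $\varphi$ is satisfiable, then $F^*$ is strictly E-admissible in $\{\frac13,F^*\}$, and so is retained there. By Property~\ref{prop:pi}(b), $\opt(\gamb(T))\neq\{\frac13\}$. Again we can decide satisfiability.
\end{proof}

\section{Criteria That Retain Too Much}
\label{sec:retain}

We now prove Theorem~\ref{thm:hard}\ref{hard:retain}. In Section~\ref{sec:example}, the subject's options lay along a line, and a gamble just below the line survived whenever the options left a gap above it. We need such a gamble for an unknown criterion, and for a gap that is exponentially small. We cannot obtain one by rescaling, because the criterion may behave differently at different scales and locations. Instead, the reduction uses the subroutine for \Test\ to locate one.

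\subsection{A Surviving Midpoint}

\begin{lemma}\label{lem:midpoint}
Suppose that in the model $\M$ the criterion retains a gamble that is not E-admissible. Then there are gambles $C,D$ and a rational $\epsilon>0$ with
\[
C-3\epsilon\not\prec\{C-D,C+D\}.
\]
\end{lemma}

\begin{proof}
Let $X\in\opt(\X)$ fail to be E-admissible. Then $\min_{p\in\M}\max_{Y\in\X}E_p(Y-X)>0$. By the minimax theorem, some convex combination of members of $\X$ has greater expectation than $X$ throughout $\M$. After perturbing the weights, we may assume that it is an average $A$ of $2^k$ members, with $k\geq1$ and repetition allowed. Choose $\epsilon>0$ so that $A-3k\epsilon$ still dominates $X$.

Suppose that $C-3\epsilon\prec\{C-D,C+D\}$ for all $C$ and $D$. We claim that $A'-3j\epsilon\prec\X$ for every average $A'$ of $2^j$ members and every $j\geq1$. For $j=1$, this follows directly. For $j>1$, write $A'$ as the midpoint of two averages $A_1,A_2$ of $2^{j-1}$ members. Then $A'-3j\epsilon$ is eliminated by the pair of gambles $A_i-3(j-1)\epsilon$, and the claim follows by induction and Lemma~\ref{lem:elim}. In particular $A-3k\epsilon\prec\X$, so $X\prec\X$, a contradiction.
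\end{proof}

Fix such $\M$, $C$, $D$ and $\epsilon$, and a rational $\beta\geq\max\{\epsilon,\max_\omega|D(\omega)|\}$. Put
\[
Z=C-3\epsilon,\qquad w_0=1-\frac{\epsilon}{2\beta},\qquad\kappa_0=\frac{\epsilon}{2}.
\]
Let $m$ satisfy $2^{-m}\beta<\epsilon$. We work in $\M\otimes d_m$, and write $E_p$ for expectation under $p\otimes d_m$.

The \emph{grid} is the set of sums $\sum_{j=1}^m\sigma_j2^{-j}$ with $\sigma_j\in\{-1,1\}$. These are the odd multiples of $2^{-m}$ in $(-1,1)$, and their spacing is $r=2^{1-m}$. A \emph{line} is a function $\ell(u)=\alpha+\lambda u$ with rational coefficients. With it we associate the tree
\[
T_\ell=S\big(C+\alpha,\ D+\lambda,\ (2^{-1},\dots,2^{-m})\big).
\]
By \eqref{eq:signs}, $T_\ell$ has one strategy for each grid point $u$, whose gamble $X_{\ell,u}$ satisfies
\begin{equation}\label{eq:line}
E_p(X_{\ell,u})=E_p(C+uD)+\ell(u).
\end{equation}

For a finite set $\LL$ of lines, let $\X(\LL)$ be the set of all $X_{\ell,u}$ with $\ell\in\LL$ and $u$ in the grid, and let $h_{\LL}(u)=\max_{\ell\in\LL}\ell(u)$. Call $\LL$ \emph{effective} if $Z\prec\X(\LL)$. One call to \Test, on the tree $Z\sqcup\bigsqcup_{\ell\in\LL}T_\ell$, decides whether $\LL$ is effective.

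By Lemma~\ref{lem:elim}, a superset of an effective set is effective. By the same lemma and \eqref{eq:line}, an ineffective set $\LL$ stays ineffective if we add lines that lie strictly below $h_{\LL}$ on the grid.

\subsection{Locating a Gap}

\begin{definition}
A \emph{pivot} with centre $\mu$, radius $w>0$ and steepness $\kappa>0$ is a pair $(\LL,\ell)$ such that $\LL$ is ineffective, $\LL\cup\{\ell\}$ is effective, and
\begin{equation}\label{eq:pivot}
h_{\LL}(u)-\ell(u)\geq\kappa|u-\mu|\qquad\text{for all real $u$ with $|u-\mu|\geq w$.}
\end{equation}
Its \emph{window} is the interval $(\mu-w,\mu+w)$.
\end{definition}

So $\ell$ changes the verdict on $Z$, although it improves on $\LL$ only inside the window.

\begin{lemma}\label{lem:pivot}
With a subroutine for \Test, one can compute, in time polynomial in $m$, a pivot of radius $2^{-m}w_0$ and steepness $8^{-m}\kappa_0$ whose window lies in $(-w_0,w_0)$.
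\end{lemma}

\begin{proof}
We construct an initial pivot, and then halve its window $m$ times.

\emph{The initial pivot.} Let $\LL_0$ consist of the two lines $\beta(\pm u-1)-\epsilon$, and let $\ell=-2\epsilon$. For $|u|\leq1$, we have pointwise
\[
C+uD+\beta(\pm u-1)\leq C\pm D.
\]
So each member of $\X(\LL_0)$ is dominated by $C+D$ or by $C-D$. By Lemmas~\ref{lem:elim} and~\ref{lem:midpoint}, $\LL_0$ is ineffective. At $u=2^{-m}$, the gamble $X_{\ell,u}$ dominates $Z$, because $2^{-m}\beta<\epsilon$. So $\LL_0\cup\{\ell\}$ is effective. For $|u|\geq w_0$,
\[
h_{\LL_0}(u)-\ell(u)=\tfrac{\epsilon}{2}+\beta(|u|-w_0)\geq\kappa_0|u|.
\]
We thus have a pivot with centre $0$, radius $w_0$ and steepness $\kappa_0$.

\emph{Halving the window.} Let $(\LL,\ell)$ be the current pivot, with parameters $\mu$, $w$ and $\kappa$. Throughout, $\LL\supseteq\LL_0$ and $|\mu|<1$. Put $s=\kappa/2$ and $\eta=sw/8$, and define three lines
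\[
\ell_0=\ell,\qquad\ell_{\pm1}(u)=\ell(u)+s\big(\pm(u-\mu)-w/4\big).
\]
On $[-1,1]$, each is at most $\ell+\kappa$. The next pivot line will lie on or below one of them, and the next steepness will be $\kappa/8$. Hence at every stage these three lines are at most $-2\epsilon+\frac87\kappa_0<0$ on $[-1,1]$.

Let $n=\lceil(\beta+\epsilon)/\eta\rceil$. For $0\leq i\leq3n$, let
\[
\Lambda_i=\big\{\ell_j-\eta\lfloor(i+j+1)/3\rfloor\colon j=-1,0,1\big\}.
\]
As $i$ increases, the three lines are lowered in turn, each time by $\eta$. The set $\LL\cup\Lambda_0$ is effective, since $\ell\in\Lambda_0$. The set $\LL\cup\Lambda_{3n}$ is ineffective, since on $[-1,1]$ the added lines lie strictly below $-\beta-\epsilon\leq h_{\LL}$. By bisection, with $O(\log n)$ calls to \Test, we find $i$ such that $\LL\cup\Lambda_i$ is effective and $\LL\cup\Lambda_{i+1}$ is not.

Let $\ell'$ be the single member of $\Lambda_i\setminus\Lambda_{i+1}$, and let $\ell_j$ be the line of which it is a translate. Put
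\[
\LL'=\LL\cup\Lambda_{i+1},\qquad\mu'=\mu+jw/2,\qquad w'=w/2,\qquad\kappa'=\kappa/8=s/4.
\]
Then $\LL'$ is ineffective, $\LL'\cup\{\ell'\}$ is effective, and the new window lies in the old one.

It remains to check \eqref{eq:pivot}. The other two members of $\Lambda_i$ belong to $\LL'$, and their downward shifts differ from that of $\ell'$ by at most $\eta$. Also $\ell'\leq\ell_j$. So the function $g=h_{\LL'}-\ell'$ satisfies
\[
g\geq\ell_k-\ell_j-\eta\quad(k\neq j),\qquad g\geq h_{\LL}-\ell_j.
\]
Let $|u-\mu'|\geq w/2$, and write $v=u-\mu$. If $j=0$, then $|v|\geq w/2$, and the first bound gives
\[
g(u)\geq s(|v|-3w/8)\geq s|v|/4=\kappa'|u-\mu'|.
\]
If $j=1$, then $v\leq0$ or $v\geq w$. For $v\leq0$, the first bound with $k=0$ gives
\[
g(u)\geq s(|v|+w/8)\geq\tfrac{s}{4}(|v|+w/2)=\kappa'|u-\mu'|.
\]
For $v\geq w$, the second bound and \eqref{eq:pivot} for the old pivot give
\[
g(u)\geq\kappa v-s(v-w/4)\geq sv\geq\kappa'|u-\mu'|.
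\]
The case $j=-1$ is symmetric. So $(\LL',\ell')$ is a pivot with the stated parameters.

\emph{Running time.} After $k$ steps there are at most $2+3k$ lines in $\LL$, we have $w=2^{-k}w_0$ and $\kappa=8^{-k}\kappa_0$, and $\mu$ is an integer multiple of $w$. So $\log n=O(m)$ at every step, and all coefficients have a common denominator of size $2^{O(m)}$. Each step changes the coefficients by a bounded amount. Hence all numbers have $O(m)$ bits, and the procedure makes $O(m^2)$ calls on trees of polynomial size.
\end{proof}

\subsection{The Reduction}

\begin{proof}[Proof of Theorem~\ref{thm:hard}\ref{hard:retain}]
Let $n_1,\dots,n_k$ be an instance of \textsc{Partition}. Choose the least $m\geq k$ such that
\[
2^{-m}\beta<\epsilon\qquad\text{and}\qquad r\sum_jn_j<1-w_0,
\]
where $r=2^{1-m}$. Then $m$ is at most linear in the length of the instance. Put $n_j=0$ for $k<j\leq m$.

Compute the pivot $(\LL,\ell)$ of Lemma~\ref{lem:pivot}, with radius $w$ and steepness $\kappa$, and put $\rho=\kappa w/2$. Since $2w<r$, the window contains at most one grid point. At every grid point $u$ outside the window,
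\begin{equation}\label{eq:margin}
h_{\LL}(u)\geq\ell(u)+2\rho,
\end{equation}
and so $X_{\ell,u}\prec\X(\LL)$. If $\X(\LL)$ eliminated $X_{\ell,u}$ for all grid points $u$, then $\LL$ would be effective, by Lemma~\ref{lem:elim}. So the window contains exactly one grid point $u^*$, and $W=X_{\ell,u^*}$ satisfies
\begin{equation}\label{eq:survive}
W\not\prec\X(\LL).
\end{equation}

Let $\lambda$ be the slope of $\ell$, and define
\[
T^*=S\big(C+u^*D+\ell(u^*)+\rho,\ D+\lambda,\ (rn_1,\dots,rn_m)\big).
\]
By \eqref{eq:signs}, the strategy $\sigma$ of $T^*$ has expectation
\[
E_p(C+u_\sigma D)+\ell(u_\sigma)+\rho,\qquad\text{where }u_\sigma=u^*+r\sum_j\sigma_jn_j.
\]
Each $u_\sigma$ is a grid point, because it is an odd multiple of $2^{-m}$ and $|u_\sigma|<w_0+(1-w_0)=1$.

If $\sum_j\sigma_jn_j=0$ for some $\sigma$, then the gamble of that strategy dominates $W$. If there is no such $\sigma$, then $u_\sigma\neq u^*$ for all $\sigma$. By \eqref{eq:line} and \eqref{eq:margin}, every gamble of $T^*$ is then dominated by a member of $\X(\LL)$. In that case, Lemma~\ref{lem:elim} and \eqref{eq:survive} give $W\not\prec\gamb(T^*)$.

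So taking $W$ is optimal in $W\sqcup T^*$ if and only if the instance has no partition. One further call to \Test\ decides this.
\end{proof}

Every credal set used in this section is the product of one fixed credal set with a fair die, and every tree has depth at most four. So part~\ref{hard:retain} holds even with a bounded number of extreme points.

\section{Application to Particular Criteria}
\label{sec:application}

Table~\ref{tab:summary} summarizes the results for the four criteria of \cite{ht}. Its first column of results is from that paper.

\begin{table}[ht]
\begin{center}
\begin{tabular}{l|cccc}
 & backward induction & \Find & \Test & \List\\
\hline
E-admissibility & correct & polynomial & polynomial & hard\\
maximality & correct & polynomial & NP-hard & hard\\
interval dominance & incorrect & polynomial & NP-hard & hard\\
$\Gamma$-maximin & incorrect & NP-hard & NP-hard & hard
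\end{tabular}
\end{center}
\caption{Complexity of the three tasks. For \List, `hard' means not output-polynomial unless $\mathrm{P}=\mathrm{NP}$.}
\label{tab:summary}
\end{table}

\subsection{Maximality and E-admissibility}

These two rows follow from Proposition~\ref{prop:lp} and Theorem~\ref{thm:hard}. Backward induction is correct for both criteria, but \Test\ separates them.

For both, backward induction can store exponentially many strategies in a subtree, only to discard them all at the root. By Theorem~\ref{thm:hard}\ref{hard:list}, no scheme for pruning or looking ahead can always keep the work polynomial in the size of the problem and its final solution, unless $\mathrm{P}=\mathrm{NP}$.

\subsection{$\Gamma$-maximin and Other Orderings}

\begin{corollary}
Suppose that a regular criterion selects, in each model, the best gambles under some total preorder. Then \Find\ and \Test\ are NP-hard. For some $\delta>0$, so is finding a $\delta$-optimal strategy in trees with uniformly bounded rewards.
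\end{corollary}

\begin{proof}
Take $D$ from Section~\ref{sec:example}. Both members of $\{D,0\}$ are strictly E-admissible, and so are both members of $\{D,\frac12\}$. If all were retained, then $0$ and $\frac12$ would be equivalent, contrary to Property~\ref{prop:dom}. So Propositions~\ref{prop:find} and~\ref{prop:test} apply.
\end{proof}

The difficulties known for maximin and Hurwicz criteria are therefore shared by every regular way of ranking gambles.

\subsection{Interval Dominance}

Interval dominance discards $X$ when $\lpr(Y)>\upr(X)$ for some available $Y$. It fails Property~\ref{prop:dom}, but Lemma~\ref{lem:games}, with $\theta=1/4$, settles it directly. It retains all E-admissible gambles, so \Find\ is polynomial. In $(-\frac13)\sqcup(-T^-)$, the sure option is optimal exactly when $\varphi$ is unsatisfiable, so \Test\ is NP-hard. In $\frac13\sqcup T^+$, the sure option is the only optimal strategy exactly when $\varphi$ is unsatisfiable, because a gamble of greatest upper prevision is always retained. The timing argument then applies to \List.

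\subsection{Necessity of the Hypotheses}

Each criterion below satisfies all hypotheses of Theorem~\ref{thm:char} but one, differs from E-admissibility, and has a polynomial algorithm for \Test. So no hypothesis can be dropped from part~\ref{char:test}. Again, $D$ is the gamble of Section~\ref{sec:example}.

\begin{enumerate}[label=(\roman*)]
\item \emph{Without Property~\ref{prop:dom}.} Retain everything.

\item \emph{Without Property~\ref{prop:pi}(a).} Let $L$ be the set of least favourable priors, that is, the minimizers over $\M$ of the convex function $p\mapsto\max_{Y\in\X}E_p(Y)$. Retain the gambles that maximize expectation under some $p\in L$. Removing other gambles does not change this function near $L$. By convexity it does not change $L$, so Property~\ref{prop:pi}(b) holds. This criterion discards $2D$ from $\{D,2D\}$. For \Test, first minimize $v_{\mathrm{root}}$ in Proposition~\ref{prop:lp}, and then fix it at that value.

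\item \emph{Without Property~\ref{prop:pi}(b).} Retain $X$ if it maximizes expectation under some $p\in\M$ with $E_p(X)=\upr(X)$. A gamble of greatest upper prevision always qualifies. This criterion discards $D$ from $\{D,2D\}$. For \Test, add this equation to the linear program.

\item \emph{Without Property~\ref{prop:inv}.} Maximize expectation under the lexicographically first member of $\M$.

\item \emph{Without closedness.} Retain the gambles that maximize expectation under some $p$ in the relative interior of $\M$. Property~\ref{prop:inv} holds because linear maps carry relative interiors onto relative interiors. This criterion discards $0$ from $\{0,D+1\}$. For \Test, make strict those inequalities defining $\M$ that are not tight on all of $\M$.
\end{enumerate}

\section{Conclusion}
\label{sec:conclusion}

We asked which criteria for coherent lower previsions allow the normal form of a decision tree to be solved efficiently. For regular closed criteria the answer is complete, provided $\mathrm{P}\neq\mathrm{NP}$. One optimal strategy can be found efficiently exactly when no E-admissible gamble is ever discarded. Optimal strategies can be recognized efficiently only under E-admissibility. They can never be listed efficiently. In particular, tractability of \Test\ forces a criterion for which backward induction is correct, although we assumed nothing about conditioning or mixtures.

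These are worst case results, and special trees or special credal sets may be easier. Theorem~\ref{thm:hard}\ref{hard:discard} relies on credal sets being given by assessments: if the extreme points are listed instead, then $\Gamma$-maximax can be solved by one classical backward induction for each. Theorem~\ref{thm:hard}\ref{hard:retain} holds in either representation, but its proof uses rewards with many digits. We have not determined which criteria allow \Test\ to be solved approximately.

\appendix

\section{Two Guessing Games}

This appendix proves Lemma~\ref{lem:games}. The tree $T^+$ encodes a two-prover game as a bilinear program, an idea found in Feige and Lov\'asz \cite{feige}. The tree $T^-$ enlarges a gap by repetition, in the spirit of the recursive constructions of Kasperski and Zieli\'nski \cite{kasperski}. We use the following consequence of the PCP theorem \cite{as,almss} and the parallel repetition theorem \cite{raz}.

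\begin{theorem}[Hardness of two-prover games]\label{thm:pcp}
For every $\gamma>0$ there are a finite set $\Sigma$ and a polynomial time algorithm with the following property. Given a 3-CNF formula $\varphi$, it outputs a non-empty finite family $(s_e,t_e,R_e)_{e\in I}$, where $s_e$ and $t_e$ are questions and $R_e\subseteq\Sigma\times\Sigma$. The maximum, over functions $f$ and $g$ from questions to $\Sigma$, of
\begin{equation}\label{eq:value}
\frac{|\{e\in I\colon(f(s_e),g(t_e))\in R_e\}|}{|I|}
\end{equation}
is $1$ if $\varphi$ is satisfiable, and is at most $\gamma$ otherwise.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:games}]
Put $\gamma=\theta/2$. For each tree we first give a polytope $Q$ of mass functions, possibly with zero entries, for which the claims hold with $1$ in place of $1/2$ and $\gamma$ in place of $\theta$. We then take as credal set $(1-\gamma)Q+\gamma d$, where $d$ is uniform. Its members are strictly positive, and its inequalities follow from those of $Q$ by substitution. The upper prevision of a gamble with values in $\{0,1\}$ changes by at most $\gamma$, which gives the lemma.

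\emph{The tree $T^+$.} Apply Theorem~\ref{thm:pcp}. The states are the pairs $(e,y)\in I\times\Sigma$. Let $Q$ consist of the mass functions $p$ with
\[
\sum_{y\in\Sigma}p(e,y)=\frac{1}{|I|}\quad\text{for all }e,\qquad p(e,y)=p(e',y)\quad\text{whenever }t_e=t_{e'}.
\]
This is a product of simplices. Its vertices correspond to the functions $g$, with mass $1/|I|$ on each pair $(e,g(t_e))$.

The tree reveals $s_e$, lets the subject choose $x\in\Sigma$, and then reveals the state. It pays $1$ if $(x,y)\in R_e$, and $0$ otherwise. Strategies correspond to the functions $f$, and the expectation of $f$ at the vertex $g$ is \eqref{eq:value}. So the greatest upper prevision of a strategy is $1$ if $\varphi$ is satisfiable, and is at most $\gamma$ otherwise.

\emph{The tree $T^-$.} We may assume that every clause has three distinct literals, and that some variable occurs with both signs. An \emph{occurrence} is a clause together with one of its literals. Fix $k$ with $2^{-k}\leq\gamma$. The states are the sequences of $k$ occurrences.

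For a sequence $h$ of fewer than $k$ occurrences and a literal $x$, let $[h,x]$ be the event that the state begins with $h$ and continues with an occurrence of $x$. Let $Q$ consist of the mass functions $p$ with
\[
p([h,z])=p([h,\neg z])\qquad\text{for every $h$ and every variable $z$.}
\]
This set is non-empty: one can choose repeatedly, with equal probability, between two fixed occurrences of opposite literals.

The tree has up to $k$ rounds. In round $i$, the clause of the $i$th occurrence is revealed. The subject guesses its literal, and it is revealed whether she is right. A wrong guess ends the game with reward $0$, and $k$ correct guesses give reward $1$. Since $k$ is constant, the model and the tree have polynomial size.

Suppose $\varphi$ has a satisfying assignment, and let the subject always guess a literal that is true under it. She can win only if all $k$ literals in the state are true. For any $p\in Q$ and any $h$, exactly half of the mass of $h$ continues with a true literal. So she wins with probability at most $2^{-k}\leq\gamma$.

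Suppose instead that $\varphi$ is unsatisfiable, and fix any strategy. After any sequence $h$ of fewer than $k$ occurrences that it guesses correctly, the strategy names one literal from each clause for the next round. Two of these literals must be opposite, since otherwise they would extend to a satisfying assignment. Starting from the empty sequence, split the mass of each $h$ equally between two such occurrences. This defines a member of $Q$ under which the strategy wins with probability $1$.
\end{proof}

\end{document}
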